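\documentclass[11pt,a4paper,abstract=on]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\id}{Id}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\title{The Cost of Fixing the Order in Random Function Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

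\begin{document}
\maketitle

\begin{abstract}
We study random iterations of averaged mappings on $\R^d$ when the starting point may depend on the sequence of indices. Under the regularity condition of Hermer, Luke and Sturm, an independent starting point gives geometric convergence at a rate free of the dimension. We show that, for fixed averaging and regularity constants and a unique common fixed point, almost every index sequence gives the rate $\exp(-ak/\sqrt d)$ for all starting points at once. The order $\sqrt d$ is optimal: for certain finite families with absolute constants, \emph{every} index sequence fixed in advance is this slow from some starting point. For projections onto finitely many convex sets the asymptotic upper bound holds without uniqueness, and a family of cones matches it up to a factor $\log d$ in the exponent.
\end{abstract}

{\small\noindent\textbf{2010 Mathematics Subject Classification:} Primary 60J05, 52A22; Secondary 47H09, 65K05.}

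\section{Introduction}

Many iterative methods address problems of the type
\[
\text{Find } x^*\in C:=\{x\in\R^d \mid \Pb(T_\xi x=x)=1\},
\]
where $\xi$ is a random index and the $T_i$ are averaged mappings, for instance projectors onto convex sets \cite{BF}. The method of random function iterations (RFI) draws independent copies $\xi_0,\xi_1,\dots$ of $\xi$ and sets $X_{k+1}=T_{\xi_k}X_k$. Extending results on random projections \cite{SV,LL,Nedic}, Hermer, Luke and Sturm \cite[Theorems 3.11 and 3.15]{HLS} proved that $\E\dist(X_k,C)$ contracts by a uniform factor in each step exactly when
\begin{equation}\label{reg}
\dist^2(x,C)\le\kappa\,\E\norm{x-T_\xi x}^2\qquad\forall x\in\R^d
\end{equation}
for some $\kappa$. The factor depends only on $\kappa$ and the averaging constant $\alpha$. It holds for every initial distribution, provided that $X_0$ is independent of the indices.

We ask how much of this theorem survives without that independence. The question arises whenever one random seed is used for many starting points. It is also a question about derandomization, since a sample path that is good for all starting points is a good deterministic order. In \cite[Example 4.8]{HLS} random projections converge geometrically where deterministic ones can be arbitrarily slow, which suggests that random selection has a real advantage. That example is linear, however, and for linear mappings a typical sample path retains the dimension-free exponent (Remark \ref{linear}). For nonlinear mappings a covering argument loses a factor $d$ (Proposition \ref{net}).

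Our main contribution is to show that, when $C$ is a point, the true loss is $\sqrt d$. Let $\alpha$ and $\kappa$ be fixed.
\begin{itemize}
\item If $C=\{0\}$, the expected \emph{worst} error over the unit ball after $k$ steps is at most $2e^{-ak/\sqrt d}$, where $a=a(\alpha,\kappa)>0$ (Theorem \ref{upper}). For projections onto finitely many convex sets with any nonempty intersection, an asymptotic rate of this form holds almost surely for all starting points (Theorem \ref{finite}).
\item For all large $d$ there is a finite family of $\frac23$-averaged mappings with $C=\{0\}$ and an absolute $\kappa$ such that every order fixed in advance has a starting point with relative error at least $\frac12e^{-Mk/\sqrt d}$ for all $k$ (Theorem \ref{averaged}). Here $M$ is absolute.
\item For projections onto suitable cones, again with $C=\{0\}$ and an absolute $\kappa$, every such order needs at least a constant times $\sqrt d$ steps to halve all errors (Theorem \ref{halving}). For another family of cones, every order has a starting point with relative error at least $e^{-Mk\log d/\sqrt d}$ for all $k$ (Theorem \ref{cones}).
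\end{itemize}
The square root has a simple origin. Within $n$ steps every orbit from the unit ball visits one of a few sets of Gaussian width $O(\sqrt{d/n})$. These sets have nets of size $e^{O(d/n)}$, and $n$ further random steps contract exponentially many points. The two exponents balance at $n\approx\sqrt d$.

The closest earlier work that we know is of two kinds. Oswald and Zhou \cite{OZ} and Sun and Ye \cite{SY} compare random selection with cyclic sweeps for linear systems, and \cite{SY} exhibits a gap for every fixed permutation. Our lower bounds cover all sequences, periodic or not, and are necessarily nonlinear. Feldman \cite{Feldman}, building on \cite{SSSS}, showed that uniform convergence in stochastic convex optimization needs a sample size linear in $d$. We borrow his device of exponentially many separated vectors, each of which can be overlooked by a sample. It gives Example \ref{ball} almost directly. Storing the future of an orbit in the low-order digits of its starting point is the familiar mechanism of Smale's horseshoe.

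\section{Stochastic Fixed Point Theory}

Let $T_i:\R^d\to\R^d$, $i\in I$, where $I$ is a measurable space. We write $\B$ for the closed Euclidean unit ball and $P_F$ for the projector onto a closed convex set $F$.

\paragraph{Standing Assumption 1.}
The indices $\xi_0,\xi_1,\dots$ are independent copies of $\xi$, and $(x,i)\mapsto T_ix$ is measurable. Each $T_i$ is $\alpha$-averaged for some common $\alpha\in[\frac12,1)$. That is, with $\gamma:=(1-\alpha)/\alpha\le1$ and $A_i:=\id-T_i$,
\begin{equation}\label{av}
\norm{T_ix-T_iy}^2+\gamma\norm{A_ix-A_iy}^2\le\norm{x-y}^2\qquad\forall x,y\in\R^d .
\end{equation}

\paragraph{Standing Assumption 2.}
The set $C$ is nonempty and \eqref{reg} holds with some $\kappa\ge1$.

\medskip
Projectors are $\frac12$-averaged. The set $C$ is closed and convex, and after discarding a null set of indices we have $C\subset\Fix T_i$ for all $i$ \cite[Corollary 2.6 and Lemma 3.7]{HLS}. Put
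\[
S_k:=T_{\xi_{k-1}}\cdots T_{\xi_0},\qquad S_0:=\id .
\]
An \emph{order} is any deterministic sequence $(i_k)_{k\ge0}$ in $I$. When an order is given, $S_k$ denotes the corresponding product. Taking $y=P_Cx$ in \eqref{av} and using \eqref{reg} gives the known estimate
\begin{equation}\label{mean}
\E\dist^2(S_kx,C)\le e^{-\gamma k/\kappa}\dist^2(x,C)\qquad\text{for each fixed }x .
\end{equation}

\begin{rem}[linear mappings]\label{linear}
If the $T_i$ are linear and $C=\{0\}$, summing \eqref{mean} over an orthonormal basis gives $\E\norm{S_k}^2\le d\,e^{-\gamma k/\kappa}$. Thus the exponent is unchanged when the starting point is chosen last.
\end{rem}

\begin{prop}[covering bound]\label{net}
Under the standing assumptions, suppose that $0\in C$. Then for all $\rho>0$,
\[
\E\sup_{x\in\rho\B}\dist(S_kx,C)\le4\rho\,\theta,\qquad \theta:=\exp\Big(-\frac{\gamma k}{\kappa(d+2)}\Big).
\]
\end{prop}
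\begin{proof}
We may assume $3\theta\le1$. The ball $\rho\B$ has a $3\theta\rho$-net with at most $\theta^{-d}$ points. By nonexpansiveness and \eqref{mean}, the expectation is at most $3\theta\rho+(\theta^{-d}e^{-\gamma k/\kappa}\rho^2)^{1/2}=4\theta\rho$.
\end{proof}

For general $C$, no improvement is possible in the initial phase.

\begin{example}[no progress for order $d$ steps]\label{ball}
By Theorem \ref{rip} with $k=2$, in some dimension $d=O(m)$ there are unit vectors $v_\sigma$ with mutual angles at least $\pi/3$, indexed by the $m$-element subsets $\sigma$ of $\{1,\dots,2m\}$. Project onto
\[
C_j:=\conv\big(\B\cup\{\tfrac2{\sqrt3}v_\sigma\mid j\in\sigma\}\big),
\]
with $j$ uniform on $\{1,\dots,2m\}$. For $x\notin\B$, at most one $\sigma$ satisfies $\ip{x}{v_\sigma}>\frac{\sqrt3}2\norm x$. Hence for at least half of the indices $j$ we have $C_j\subset\{y\mid\ip xy\le\norm x\}$, and then $\dist(x,C_j)=\dist(x,\B)$. So $C=\B$ and \eqref{reg} holds with $\kappa=2$. Yet any $m$ of the projectors fix a point at distance $\frac2{\sqrt3}-1$ from $C$.
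\end{example}

\section{Convergence Analysis}

\subsection{Points of slow progress}

In this subsection $0\in C$, and $D:=\{x\mid P_Cx=0\}$ is the normal cone to $C$ at $0$. It is closed and convex, and $\dist(x,C)=\norm x$ on $D$. Define the loss
\[
\ell_i(x):=\norm x^2-\norm{T_ix}^2=2\ip{A_ix}{x}-\norm{A_ix}^2\ \ge\ \gamma\norm{A_ix}^2
\]
and, for $h>0$, the closed convex set
\[
Q_i(h):=\cl\conv\{y\mid\ell_i(y)<\gamma h^2\}+h\B\ \ni0 .
\]
Only rational $y$ are needed in this definition. The sets and suprema below are therefore measurable by the usual rules \cite[Chapter 14]{RW}.

\begin{lemma}[convexification preserves regularity]\label{convexify}
Under the standing assumptions there is $c=c(\kappa)>0$ such that
\[
\E\dist^2(x,Q_\xi(h))\ge c\norm x^2-h^2\qquad\forall x\in D,\ h>0 .
\]
\end{lemma}
\begin{proof}
Fix $i$ and write $A=A_i$. By \eqref{av}, $\frac12\norm{Ax-Ay}^2\le\ip{Ax-Ay}{x-y}$, so $A$ is $2$-Lipschitz. If $\ell_i(y)<\gamma h^2$, then $\norm{Ay}\le h$ and $\ip{Ay}y\le h^2$. For a convex combination $z=\sum_l\lambda_ly_l$ of such points,
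\[
\tfrac12\sum_l\lambda_l\norm{Az-Ay_l}^2\le\sum_l\lambda_l\ip{Az-Ay_l}{z-y_l}=\sum_l\lambda_l\ip{Ay_l}{y_l-z}\le h^2+h\norm z .
\]
(Estimates of this kind go back to Zarantonello \cite{Zar}.) Hence $\norm{Az}\le h+(2h^2+2h\norm z)^{1/2}$, and so
\[
\norm{A_ix}\le5h+\sqrt{2h\norm x}\qquad\forall x\in Q_i(h).
\]

Let $0\ne x\in D$ and $\delta:=1/(100\kappa)$. If $x\in Q_i(\delta\norm x)$, the last bound gives $\norm{A_ix}^2\le49\delta\norm x^2\le\norm x^2/(2\kappa)$. On the other hand $\E\norm{A_\xi x}^2\ge\norm x^2/\kappa$ and $\norm{A_\xi x}^2\le4\norm x^2$. Therefore $x\notin Q_\xi(\delta\norm x)$ with probability at least $1/(8\kappa)$. If $h\le\delta\norm x/2$, then $\dist(x,Q_\xi(h))\ge\delta\norm x/2$ on this event, and the claim follows with $c:=\delta^2/(32\kappa)$. For larger $h$ the right-hand side of the claim is negative.
\end{proof}

The Gaussian width of a bounded set $F$ is $w(F):=\E\sup_{x\in F}\ip gx$, where $g$ is a standard Gaussian vector in $\R^d$. We estimate it through a penalized supremum whose maximizer is a metric projection of a multiple of $g$. See \cite{ALMT,PZ} for the link between widths and such projections.

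\begin{lemma}[width of a random intersection]\label{width}
Let $Q_0,\dots,Q_{n-1}$ be independent random closed convex sets containing $0$. Suppose that $\E\dist^2(x,Q_s)\ge c\norm x^2-h_s^2$ for all $x\in D$ and all $s$. Then, with $q:=1+c$,
\[
\E\,w\Big(\B\cap D\cap\bigcap_{s<n}Q_s\Big)\le\sqrt d\,\Big(q^{-n}+\sum_{s<n}q^{-s-1}h_s^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Fix $g$. For $\lambda>0$ and a closed convex set $F$ with $0\in F\subset D$, let
\[
\Psi(F,\lambda):=\max_{x\in F}\big(\ip gx-\tfrac\lambda2\norm x^2\big),
\]
with maximizer $x^*$. By strong concavity, $\Psi(F\cap Q_s,\lambda)\le\Psi(F,\lambda)-\frac\lambda2\dist^2(x^*,Q_s)$. Averaging over $Q_s$ gives
\[
\E\Psi(F\cap Q_s,\lambda)\le\ip g{x^*}-\tfrac{q\lambda}2\norm{x^*}^2+\tfrac\lambda2h_s^2\le\Psi(F,q\lambda)+\tfrac\lambda2h_s^2 .
\]
Let $\Lambda>0$. Apply this conditionally, for $s=0,\dots,n-1$, with $F=F_s:=D\cap Q_0\cap\dots\cap Q_{s-1}$ and $\lambda=\Lambda q^{-s-1}$. Since $\Psi(F_0,\Lambda)\le\norm g^2/(2\Lambda)$, we obtain
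\[
\E\Psi(F_n,\Lambda q^{-n})\le\frac{\norm g^2}{2\Lambda}+\frac\Lambda2\sum_{s<n}q^{-s-1}h_s^2 .
\]
For $x\in\B\cap F_n$ we have $\ip gx\le\Psi(F_n,\Lambda q^{-n})+\Lambda q^{-n}/2$. Average over $g$ and optimize $\Lambda$.
\end{proof}

\begin{prop}[simultaneous contraction]\label{key}
There is an integer $n=n(d,\alpha,\kappa)\le M(\alpha,\kappa)\sqrt d$ with the following property. Under the standing assumptions, with $0\in C$, it holds with probability at least $\frac12$ that
\begin{equation}\label{good}
\dist(S_{3n}x,C)\le\tfrac14\quad\text{for every }x\in\B\text{ such that }S_tx\in D\text{ for }0\le t<n .
\end{equation}
\end{prop}
\begin{proof}
Let $n\ge1$, $h:=2/\sqrt{\gamma n}$ and $h_s:=(s+1)^2h$. For $0\le t<n$ put
\[
F_t:=\B\cap D\cap\bigcap_{s<n}Q_{\xi_{t+s}}(h_s).
\]

We first show that every orbit $x_k=S_kx$ as in \eqref{good} satisfies $x_t\in F_t$ for more than $n/2$ values of $t$. The losses $l_k:=\ell_{\xi_k}(x_k)$ are nonnegative and sum to at most $1$. Hence
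\[
\sum_{t<n}\sum_{s<n}(s+1)^{-2}l_{t+s}<2,
\]
and the inner sum is below $4/n$ for more than $n/2$ values of $t$. For such $t$ and all $s<n$ we have $l_{t+s}<\gamma h^2(s+1)^2\le\gamma h_s^2$. It follows that $\norm{x_{t+s+1}-x_{t+s}}\le(s+1)h$, and so $\norm{x_t-x_{t+s}}\le h_s$. Thus $x_t\in F_t$.

By Lemmas \ref{convexify} and \ref{width}, and since $q^{-n}\le1/(cn)$, we have $\E w(F_t)\le b\sqrt{d/n}$ for some $b=b(\alpha,\kappa)$. By Markov's inequality, with probability at least $\frac34$ we have $\sum_{t<n}w(F_t)\le4nb\sqrt{d/n}$. On this event, which is determined by $\xi_0,\dots,\xi_{2n-1}$, more than $n/2$ values of $t$ satisfy $w(F_t)\le8b\sqrt{d/n}$. Call these values thin. Every orbit as in \eqref{good} then has $x_t\in F_t$ for some thin $t$.

Fix values of $\xi_0,\dots,\xi_{2n-1}$ in this event. By Theorem \ref{sudakov}, each thin $F_t$ has a $\frac18$-net with at most $e^{b'd/n}$ points, where $b'=b'(\alpha,\kappa)$. Move this net forward by $T_{\xi_{2n-1}}\cdots T_{\xi_t}$. We obtain at most $ne^{b'd/n}$ points of $\B$ in total, and each $x_{2n}$ under consideration lies within $\frac18$ of one of them. By \eqref{mean}, the probability that one of these points is farther than $\frac18$ from $C$ after $n$ more steps is at most
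\[
64\,n\exp(b'd/n-\gamma n/\kappa).
\]
This is at most $\frac14$ if $n=\lceil M'\sqrt d\rceil$ with $M'=M'(\alpha,\kappa)$ large. Hence \eqref{good} has probability at least $\frac9{16}$.
\end{proof}

\subsection{RFI with a unique fixed point}

\begin{thm}[geometric convergence for all starting points]\label{upper}
Under the standing assumptions, let $C=\{0\}$. There is $a=a(\alpha,\kappa)>0$ such that
\[
\E\sup_{x\in\rho\B}\norm{S_kx}\le2\rho\,e^{-ak/\sqrt d}\qquad\forall\rho>0,\ k\ge0 .
\]
In particular, almost surely,
\[
\limsup_{k\to\infty}\frac1k\log\sup_{x\in\rho\B}\norm{S_kx}\le-\frac a{\sqrt d}\qquad\forall\rho>0 .
\]
\end{thm}
\begin{proof}
Here $D=\R^d$. For every $r>0$, the mappings $x\mapsto T_i(rx)/r$ satisfy the standing assumptions with the same constants. By Proposition \ref{key}, $3n$ fresh steps map $r\B$ into $\frac r4\B$ with probability at least $\frac12$, and they always map it into $r\B$. So $\rho_l:=\sup_{x\in\rho\B}\norm{S_{3nl}x}$ satisfies $\E\rho_{l+1}\le\frac58\E\rho_l$. Norms do not increase along orbits, so the first claim holds with $a=\log(8/5)/(3M(\alpha,\kappa))$. The second follows from Markov's inequality and the Borel--Cantelli lemma.
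\end{proof}

\subsection{Feasibility with finitely many sets}

Example \ref{ball} rules out the first bound of Theorem \ref{upper} for general $C$. For finitely many projectors this obstruction is transient.

\begin{thm}[asymptotic rate without uniqueness]\label{finite}
Under the standing assumptions, let $I$ be finite and let $T_i=P_{C_i}$ with $C_i$ closed and convex. There is $a=a(\kappa)>0$ such that, almost surely, for every $x\in\R^d$ the sequence $S_kx$ converges to a point $\bar x\in C$ and
\[
\limsup_{k\to\infty}\frac1k\log\norm{S_kx-\bar x}\le-\frac a{\sqrt d}.
\]
\end{thm}
\begin{proof}
We may assume that each index has positive probability. Take $n$ from Proposition \ref{key} with $\alpha=\frac12$, and cut $(\xi_k)$ into blocks of length $3n$. Almost surely the following two statements hold.
\begin{enumerate}[label=(\roman*)]
\item $\dist(S_kx,C)\to0$ for all $x$, by Proposition \ref{net}.
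\item For each of the finitely many sets $G\subset I^{3n}$ of probability at least $\frac12$, the blocks belonging to $G$ have asymptotic frequency at least $\frac12$.
\end{enumerate}
Fix such a path and a point $x$, and put $x_k:=S_kx$. The distances $\norm{x_k-z}$ are nonincreasing for $z\in C$, so (i) gives $x_k\to\bar x\in C$. We may assume $x_k\ne\bar x$ for all $k$.

Let $K_i$ and $K$ be the tangent cones of $C_i$ and $C$ at $\bar x$. Apply \eqref{reg} at $\bar x+tu$, divide by $t^2$ and let $t\downarrow0$. By Lemma \ref{tangent}, $\dist^2(u,K)\le\kappa\,\E\dist^2(u,K_\xi)$ for all $u$. Since $K\subset K_i$, the projectors $P_{K_i}$ satisfy the standing assumptions with feasible set $K$. Let $D$ be the normal cone to $K$ at $0$, and let $G$ be the set of words for which \eqref{good} holds for these projectors. Its probability is at least $\frac12$.

Put $t_l:=\norm{x_{3nl}-\bar x}$. We claim that $t_{l+1}\le t_l/2$ whenever $l$ is large and the block starting at $3nl$ belongs to $G$. Suppose not. Pass to a subsequence of violating $l$ with the same word, along which $(x_{3nl}-\bar x)/t_l$ converges to a unit vector $u_0$. By Lemma \ref{tangent},
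\[
(x_{3nl+s}-\bar x)/t_l\to u_s\qquad(0\le s\le3n),
\]
where $(u_s)$ is the orbit of $u_0$ under the projectors $P_{K_i}$ along this word. For $z\in C$, the inequality $\norm{\bar x-z}\le\norm{x_k-z}$ gives $2\ip{x_k-\bar x}{z-\bar x}\le\norm{x_k-\bar x}^2$. Take $k=3nl+s$, divide by $t_l$ and pass to the limit. This yields $\ip{u_s}{z-\bar x}\le0$, so $u_s\in D$ for all $s\le3n$. Then \eqref{good} gives $\norm{u_{3n}}=\dist(u_{3n},K)\le\frac14$, whereas $\norm{u_{3n}}\ge\frac12$ by the choice of the subsequence. This proves the claim.

By (ii), the upper limit in the theorem is at most $-(\log2)/(6n)$.
\end{proof}

\section{Lower Bounds for Every Order}

In this section $m\ge100$ is an integer, $\eta:=1/m$ and $\varepsilon:=\sqrt\eta$. The index $\xi$ is uniform on $[N]:=\{1,\dots,N\}$, where $N\ge2$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. Any example can be placed in a higher dimension by letting all mappings annihilate the additional coordinates. This preserves $\alpha$, $\kappa$ and the property of being a projector onto a cone.

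\subsection{Regular families of cones}

All our examples are built from the following data.
\begin{enumerate}[label=(\alph*)]
\item A finite set of \emph{labels} $\sigma$, divided into groups. Each label has a set $J(\sigma)\subset[N]$ with at most $N/2$ elements.
\item Unit vectors $v_\sigma$ in a Euclidean space $Z$. Different groups lie in orthogonal subspaces, and group $l$ is as in Theorem \ref{rip} with sparsity $k_l$. For a coefficient vector $a$, with part $a^l$ in group $l$, put
\[
Va:=\sum_\sigma a_\sigma v_\sigma,\qquad \norm a_*:=\Big(\sum_l\frac m{k_l}\norm{a^l}_1^2\Big)^{1/2}.
\]
\item Nonempty sets $B_j\subset Z$, $j\in[N]$. Each point of $B_j$ has the form $Va+w$ with $\norm a_*\le2$, $\norm w\le\varepsilon$, and $a_\sigma=0$ whenever $j\notin J(\sigma)$.
\end{enumerate}
The representation in (c) extends to $\cl\conv B_j$. Applying \eqref{ripl1} in each group, and then the triangle inequality in $\ell_2$, gives
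\begin{equation}\label{V}
\tfrac12\norm a-2\varepsilon\norm a_*\le\norm{Va}\le2\norm a+2\varepsilon\norm a_* .
\end{equation}
With $e_j$ the standard basis of $\R^N$, define the closed convex cones
\[
K_j:=\{t(b,\varepsilon e_j)\mid t\ge0,\ b\in\cl\conv B_j\}\subset Z\times\R^N .
\]

\begin{lemma}[regularity]\label{regular}
The projectors $P_{K_j}$ have $C=\{0\}$ and satisfy \eqref{reg} with $\kappa_0:=5\cdot10^4$.
\end{lemma}
\begin{proof}
Let $x=(z,s)$ have projection $t_j(b_j,\varepsilon e_j)$ onto $K_j$, at distance $\delta_j$. Put $\delta^2:=\frac1N\sum_j\delta_j^2$. From $\delta_j^2\ge\norm s^2-s_j^2$ we get $\norm s^2\le2\delta^2$. Put $\rho_j:=\norm s+\delta_j$. Then $\varepsilon t_j\le\rho_j$, and the root mean square of the $\rho_j$ is at most $3\delta$. By (c) there are coefficient vectors $a_j$, supported on $\{\sigma\mid j\in J(\sigma)\}$, with
\[
\varepsilon\norm{a_j}_*\le2\rho_j,\qquad\norm{z-Va_j}\le2\rho_j .
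\]
The lower bound in \eqref{V} gives $\norm{a_i-a_j}\le12(\rho_i+\rho_j)$. Choose $i$ with $\delta_i\le\delta$, so that $\rho_i\le3\delta$. Each coordinate vanishes in at least half of the vectors $a_j$. Therefore
\[
\tfrac12\norm{a_i}^2\le\frac1N\sum_j\norm{a_i-a_j}^2\le(72\delta)^2 .
\]
The upper bound in \eqref{V} now gives $\norm z\le2\norm{a_i}+6\rho_i\le222\delta$. Hence $\norm x^2\le\kappa_0\delta^2$.
\end{proof}

Call $\nu\in Z$ a \emph{$j$-normal} at $b\in B_j$ if $\ip\nu b=1$ and $\ip\nu{\tilde b}\le1$ for all $\tilde b\in B_j$.

\begin{lemma}[projections]\label{proj}
If $\nu$ is a $j$-normal at $b$, $t\ge0$, and $s\in\R^N$ has $s_j=0$, then
\[
P_{K_j}\big(t(b+\eta\nu),s\big)=t(b,\varepsilon e_j).
\]
\end{lemma}
\begin{proof}
The difference of the two points is $(t\eta\nu,\,s-t\varepsilon e_j)$. Its inner product with $(\tilde b,\varepsilon e_j)$ is $t\eta(\ip\nu{\tilde b}-1)$. This is nonpositive on $B_j$ and zero at $\tilde b=b$.
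\end{proof}

If $B_j$ consists of unit vectors, each $b\in B_j$ is a $j$-normal at itself. This already shows that the number of steps in Proposition \ref{key} has the right order.

\begin{thm}[halving time for projections]\label{halving}
There is an absolute $a_0>0$ such that, for all large $d$, some finite family of projectors onto convex cones in $\R^d$ has $C=\{0\}$, satisfies \eqref{reg} with $\kappa_0$, and has the following property. For every order there is $x\ne0$ with $\norm{S_kx}\ge\frac12\norm x$ for all $k\le a_0\sqrt d$.
\end{thm}
\begin{proof}
Let $N=2m$. Use one group with sparsity $m$, whose labels are the $m$-element sets $\sigma\subset[N]$. Put $J(\sigma):=\sigma$ and $B_j:=\{v_\sigma\mid j\in\sigma\}$. The dimension is $O(m^2)$. Given an order, choose $\sigma\supset\{i_0,\dots,i_{m-1}\}$ and $x=(v_\sigma,\varepsilon e_{i_0})$. By Lemma \ref{proj}, each of the first $m$ steps either fixes the current point or maps $t(v_\sigma,\varepsilon e_i)$ to $\frac t{1+\eta}(v_\sigma,\varepsilon e_j)$. Hence $\norm{S_kx}\ge e^{-1/2}\norm x$ for $k\le m/2$.
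\end{proof}

\subsection{Averaged mappings}

The slow point in the last proof only anticipates $m$ indices. To slow down the whole orbit, we encode the entire order in the starting point.

\begin{thm}[the exponent $1/\sqrt d$ is optimal]\label{averaged}
There is an absolute $M$ such that, for all large $d$, some finite family of $\frac23$-averaged mappings on $\R^d$ has $C=\{0\}$, satisfies \eqref{reg} with $\kappa=4\kappa_0^2$, and has the following property. For every order there is $x\ne0$ with
\[
\norm{S_kx}\ge\tfrac12e^{-Mk/\sqrt d}\norm x\qquad\forall k\ge0 .
\]
\end{thm}
\begin{proof}
\emph{Encoding.} Let $N=4m$, let $\mathcal S$ be the family of $m$-element subsets of $[N]$, and let $L$ be minimal with $4^L\ge m$. The labels of level $s\in\{0,\dots,L\}$ are the tuples $\sigma\in\mathcal S^{2s+2}$, and $J(\sigma)$ is the union of the two middle entries. With sparsity $k_s:=\max\{2,\lceil4^{-s}m\rceil\}$, their vectors lie in $\R^{d_s}$ with $d_s\lesssim k_s(s+1)m$. Put
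\[
Y:=\R^{d_0}\times\dots\times\R^{d_L}\times\R^{d_0},\qquad Z:=Y\times Y .
\]
Then $\dim Z=O(m^2)$. Each level forms one group in each copy of $Y$. For $W\in\mathcal S^{\mathbb Z}$ and $l\in\mathbb Z$ define
\[
E_l(W):=\Big(\big(4^{-s}v_{(W_{l-s-1},\dots,W_{l+s})}\big)_{s=0}^L,\ \sum_{s>L}4^{-s}v_{(W_{l-s-1},W_{l+s})}\Big),
\]
placed in the first copy of $Y$ for even $l$ and in the second for odd $l$.

For $W\ne W'$, let $s_l$ be the least $s\ge0$ for which $(W_{l-s-1},W_{l+s})\ne(W'_{l-s-1},W'_{l+s})$. Distinct vectors of a group have distance between $1$ and $2$. Hence
\[
\tfrac13\,4^{-s_l}\le\norm{E_l(W)-E_l(W')}\le\tfrac83\,4^{-s_l}.
\]
Since $|s_l-s_{l+1}|\le1$, these distances for $l$ and $l+1$ differ by a factor of at most $32$.

Let $\chi(t):=\cos^2(\pi t/2)$ for $|t|\le1$ and $\chi(t):=0$ otherwise. For $k\ge0$ put
\[
y_k(W):=\sum_l\chi(\eta k-l)E_l(W),\qquad u_k(W):=\big(y_{k+1}(W)-y_k(W)\big)/\eta .
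\]
For $lm\le k\le(l+1)m$, only $E_l$ and $E_{l+1}$ occur in $y_k$. They are orthogonal and their weights sum to $1$. Together with the fact that $\chi$ and $\chi'$ are Lipschitz, this gives:
\begin{enumerate}[label=(\roman*)]
\item the norms of the two level-$0$ components of $y_k$ sum to $1$, $0.7\le\norm{y_k}\le1.1$, and $\norm{u_k}\lesssim1$;
\item $\norm{y_k(W)-y_{k'}(W)}+\norm{u_k(W)-u_{k'}(W)}\lesssim\min\{1,\eta|k-k'|\}$;
\item $\norm{u_k(W)-u_k(W')}\lesssim\norm{y_k(W)-y_k(W')}$.
\end{enumerate}
For (iii), note that one of the two weights is at least $\frac12$, and use the factor $32$ above.

\emph{A mapping that advances the code.} Let $0<r\le1/(1+\eta)$. We claim that
\[
f(0):=0,\qquad f\big(r^ky_k(W)\big):=r^ku_k(W)
\]
is well defined and Lipschitz, with an absolute constant $\Lambda\ge1$ that does not depend on $r$. Let $k\le k'$ and $\delta:=\norm{r^ky_k(W)-r^{k'}y_{k'}(W')}$. By (i), $r^k-r^{k'}\le\sqrt2\,\delta$. Also $r^k\min\{1,\eta(k'-k)\}\le2(r^k-r^{k'})$. So (i) and (ii) give
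\[
\norm{r^ky_k(W')-r^{k'}y_{k'}(W')}+\norm{r^ku_k(W')-r^{k'}u_{k'}(W')}\lesssim\delta .
\]
In particular $r^k\norm{y_k(W)-y_k(W')}\lesssim\delta$, and (iii) gives $r^k\norm{u_k(W)-u_k(W')}\lesssim\delta$. Comparison with the origin follows from (i). This proves the claim.

Now assume $m\ge2\Lambda$ and fix $r:=(1-\Lambda\eta)/(1+\eta)$. By Kirszbraun's theorem \cite[Theorem 9.58]{RW}, $f$ extends to a $\Lambda$-Lipschitz mapping $Z\to Z$. Put $\Phi:=(1-\Lambda\eta)(\id+\eta f)$. This is a convex combination of $\id$ and the nonexpansive mapping $(1-\Lambda\eta)f/\Lambda$, the latter with weight $\Lambda\eta\le\frac12$. So $\Phi$ is $\frac12$-averaged. Moreover $\Phi0=0$ and
\begin{equation}\label{advance}
\Phi\big(r^ky_k(W)\big)=(1+\eta)\,r^{k+1}y_{k+1}(W).
\end{equation}

\emph{The family.} Let $B_j$ consist of all $y_k(W)/\norm{y_k(W)}$ such that $lm\le k\le(l+1)m$ and $j\in W_l$ for some $l$. Condition (c) holds. Indeed, all labels in $E_l$ and $E_{l+1}$ have $W_l$ as a middle entry, $\norm a_*^2\le\sum_s4^s16^{-s}<4$, and the last components of the two copies of $Y$ together have norm at most $4^{-L}\le\varepsilon$.

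Let $H_jz$ be the $Z$-component of $P_{K_j}(z,0)$, and put $T_j:=H_j\Phi$. The inequality $\norm{Px-Py}^2\le\ip{Px-Py}{x-y}$, which characterizes $\frac12$-averaged mappings, passes from $P_{K_j}$ to $H_j$. Adding \eqref{av} for $H_j$ and for $\Phi$ shows that $T_j$ satisfies \eqref{av} with $\gamma=\frac12$, that is, $\alpha=\frac23$. By Lemma \ref{regular},
\[
\E\norm{T_\xi z}^2\le(1-\kappa_0^{-1})\norm{\Phi z}^2\le(1-\kappa_0^{-1})\norm z^2 .
\]
Hence $(\E\norm{z-T_\xi z}^2)^{1/2}\ge\norm z/(2\kappa_0)$. So $C=\{0\}$ and \eqref{reg} holds with $4\kappa_0^2$.

Given an order, choose $W$ with $W_l\supset\{i_k\mid lm\le k<(l+1)m\}$ for $l\ge0$. By Lemma \ref{proj}, $H_j$ divides positive multiples of points of $B_j$ by $1+\eta$. Together with \eqref{advance} this gives $S_ky_0(W)=r^ky_k(W)$ for all $k$. Finally $r\ge e^{-(2\Lambda+1)/m}$, and $m$ can be taken of order $\sqrt d$. The bounds in (i) complete the proof.
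\end{proof}

\subsection{Projections onto cones}

With projectors alone there is no separate mapping $\Phi$, and an order may repeat a few indices for arbitrarily long. We therefore advance the code only when a new index appears.

\begin{thm}[asymptotic lower bound for projections]\label{cones}
There is an absolute $M$ such that, for all large $d$, some finite family of projectors onto convex cones in $\R^d$ has $C=\{0\}$, satisfies \eqref{reg} with $\kappa_0$, and has the following property. For every order there is $x\ne0$ with
\[
\norm{S_kx}\ge\exp\Big(-\frac{Mk\log d}{\sqrt d}\Big)\norm x\qquad\forall k\ge0 .
\]
\end{thm}
\begin{proof}
\emph{Step 1: the sets.} Put $\beta:=\eta/50$, $\theta:=\beta/50$ and
\[
G(\varphi):=\min\{\theta+\varphi,\ \tfrac\pi2-\varphi\}\qquad(0\le\varphi\le\tfrac\pi2-\beta).
\]
Starting at $\frac\pi2-\beta$, iterate $\varphi\mapsto\max\{0,\varphi-\eta G(\varphi)/64\}$ until $0$ is reached. Number the resulting angles as $0=\varphi_1<\dots<\varphi_L=\frac\pi2-\beta$. Every step but the last contributes at least $\eta/128$ to $\int d\varphi/G\le2\log(2/\theta)$. Hence $L\lesssim m\log m$. The radii $\rho_r:=\min\{G(\varphi_r),\beta\}/16$ satisfy
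\[
\rho_1=\theta/16,\qquad\rho_L=\beta/16,\qquad\rho_{r-1}\ge\rho_r/(1+\eta),
\]
the last because $G$ is $1$-Lipschitz.

Let $N=4L$. A \emph{list} $\pi=(\pi_1,\dots,\pi_L)$ is a tuple of distinct elements of $[N]$. A label $\sigma$ is an ordered pair of lists, and $J(\sigma)$ is the set of their entries. Theorem \ref{rip} with sparsity $m$ provides vectors $v_\sigma$ in dimension $O(mL\log N)=O(m^2\log^2m)$. Let $Z$ be the orthogonal sum of four copies of this space, denoted $Z_p$ for $p\in\mathbb Z/3\mathbb Z$ and $Z_*$. The copies of $v_\sigma$ are $v^p_\sigma$ and $v^*_\sigma$. The three spaces $Z_p$ carry the three groups.

A \emph{route} is a tuple $\omega=(p,\pi^-,\pi,\pi^+)$ of a residue and three lists. With $\sigma=(\pi^-,\pi)$ and $\tau=(\pi,\pi^+)$, put
\begin{gather*}
a_\omega:=\cos\theta\,v^p_\sigma+\sin\theta\,v^*_\tau,\qquad
y_\omega(\varphi):=\cos\varphi\,a_\omega+\sin\varphi\,v^{p+1}_\tau,\\
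U_\omega:=(\R v^p_\sigma+Z_*)\cap a_\omega^\perp,\qquad
\mathcal D(\omega,r):=\{y_\omega(\varphi_r)+w\mid w\in U_\omega,\ \norm w\le\rho_r\}.
\end{gather*}
Thus $y_\omega$ is a great circle with unit speed, orthogonal to $U_\omega$. Let $B_j$ be the union of the discs $\mathcal D(\omega,r)$ for which $j\in\{\pi_1,\dots,\pi_r\}$, where $\pi$ is the middle list of $\omega$. Then $j\in J(\sigma)\cap J(\tau)$, and (c) holds because $\theta+\beta/16\le\varepsilon$. So Lemma \ref{regular} applies.

\emph{Step 2: routes are separated.} For $\omega\ne\tilde\omega$ and $\varphi,\tilde\varphi\in[0,\frac\pi2-\beta]$ we claim that
\begin{equation}\label{sep}
\norm{y_\omega(\varphi)-y_{\tilde\omega}(\tilde\varphi)}\ge G(\varphi)/4 .
\end{equation}
For distinct labels, $v_\sigma$ has distance at least $\sqrt3/2$ from $\R v_{\tilde\sigma}$. There are three cases.
\begin{itemize}
\item If $\tilde p=p+1$, or if $\tilde p=p$ and $\tilde\sigma\ne\sigma$, the $Z_p$-components differ by at least $\frac{\sqrt3}2\cos\theta\cos\varphi\ge\frac14(\frac\pi2-\varphi)$.
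\item If $\tilde p=p$ and $\tilde\sigma=\sigma$, then $\tilde\tau\ne\tau$. The components in $Z_{p+1}$ and $Z_*$ give a squared distance of at least $\frac34(\sin^2\varphi+\sin^2\theta\cos^2\varphi)$.
\item If $\tilde p=p-1$, the $Z_{p+1}$-components differ by $\sin\varphi$, and the $Z_{p-1}$-components differ by $\cos\theta\cos\tilde\varphi\ge\sin\theta$.
\end{itemize}
In the last two cases the distance is at least $\frac{\sqrt3}2\max\{\sin\varphi,\sin\theta\}\ge\frac14(\theta+\varphi)$. This proves \eqref{sep}.

Now let $0\le\psi\le G(\varphi_r)/16$ and $\tilde b=y_{\tilde\omega}(\varphi_{\tilde r})+\tilde w\in\mathcal D(\tilde\omega,\tilde r)$. Then
\begin{equation}\label{supp}
\ip{y_\omega(\varphi_r-\psi)}{\tilde b}\le\cos\psi\qquad\text{if }\tilde\omega\ne\omega,\text{ or }\tilde r\ge r,\text{ or }\psi=0 .
\end{equation}
Indeed, for $\tilde\omega=\omega$ the left side equals $\cos(\varphi_{\tilde r}-\varphi_r+\psi)$. For $\tilde\omega\ne\omega$, using \eqref{sep} in both directions gives
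\[
\norm{y_\omega(\varphi_r-\psi)-\tilde b}\ge\tfrac18\big(G(\varphi_r)+G(\varphi_{\tilde r})\big)-\psi-\norm{\tilde w}\ge\psi+\norm{\tilde w}.
\]
Since $\norm{\tilde b}^2=1+\norm{\tilde w}^2$, the inner product is at most $1-\psi^2/2\le\cos\psi$.

\emph{Step 3: backward steps.} Let $b=y_\omega(\varphi_r)+w\in\mathcal D(\omega,r)$. In each of three situations we find a $j$-normal $\nu$ at $b$ such that
\begin{equation}\label{back}
b+\eta\nu=\mu b^-,\qquad1\le\mu\le1+2\eta,
\end{equation}
with $b^-$ in a prescribed disc.

(A) \emph{Let $j\in\{\pi_1,\dots,\pi_r\}$; we want $b^-\in\mathcal D(\omega,r)$.} By \eqref{supp} with $\psi=0$, the vector $\nu:=y_\omega(\varphi_r)$ is a $j$-normal at $b$. Take $\mu:=1+\eta$ and $b^-:=y_\omega(\varphi_r)+w/\mu$.

(B) \emph{Let $r\ge2$ and $j=\pi_r$; we want $b^-\in\mathcal D(\omega,r-1)$.} Put $\Delta:=\varphi_r-\varphi_{r-1}$ and define $\psi\in[0,\frac\pi2)$ by $\eta\tan\psi=(1+\eta)\tan\Delta$. Then $\psi\le4\Delta/\eta\le G(\varphi_r)/16$. On the route $\omega$, only discs with $\tilde r\ge r$ enter the union defining $B_j$. So by \eqref{supp},
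\[
\nu:=y_\omega(\varphi_r-\psi)/\cos\psi=y_\omega(\varphi_r)-\tan\psi\;y_\omega'(\varphi_r)
\]
is a $j$-normal at $b$. With $\mu:=(1+\eta)/\cos\Delta$ we have $b+\eta\nu=\mu y_\omega(\varphi_{r-1})+w$, and $\norm w/\mu\le\rho_{r-1}$.

(C) \emph{Let $r=1$ and $j=\pi_1$, where $j$ is not an entry of $\pi^-$; we want $b^-\in\mathcal D(\omega^-,L)$ for a given route $\omega^-=(p-1,\pi^{--},\pi^-,\pi)$.} Write $v:=v^{p-1}_{(\pi^{--},\pi^-)}$. Then
\[
a_{\omega^-}=\cos\theta\,v+\sin\theta\,v^*_\sigma,\qquad y_{\omega^-}(\varphi_L)=\sin\beta\,a_{\omega^-}+\cos\beta\,v^p_\sigma .
\]
Here $b=a_\omega+w$ with $\norm w\le\theta/16$. Hence $b+\eta a_\omega=q\,v^p_\sigma+u$ with $u\in Z_*$, $\norm u\le2\theta$ and $1\le q\le1+\eta+\theta$. Choose $\lambda$ so that $\zeta:=u+\lambda v$ satisfies $\ip\zeta{a_{\omega^-}}=q\tan\beta$. Then $|\lambda|\le2\beta$. Put $\nu:=a_\omega+(\lambda/\eta)v$ and $\mu:=q/\cos\beta$. Since $\zeta\in\R v+Z_*$,
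\[
b+\eta\nu=q\,v^p_\sigma+\zeta=\mu\,y_{\omega^-}(\varphi_L)+P_{U_{\omega^-}}\zeta,\qquad
\norm{P_{U_{\omega^-}}\zeta}\le\norm u+|\lambda|\sin\theta\le3\theta\le\rho_L .
\]
This gives \eqref{back}.

It remains to check that $\nu$ is a $j$-normal. Clearly $\ip\nu b=1$. Let $\tilde b$ lie in one of the discs forming $B_j$, on the route $\tilde\omega$. If $\tilde p=p$, then $\tilde b\perp v$, and $\ip\nu{\tilde b}\le1$ by \eqref{supp}. If $\tilde p=p+1$, the $Z_p$-component of $\tilde b$ vanishes. If $\tilde p=p-1$, this component is $\sin\varphi_{\tilde r}\,v^p_{\tilde\tau}$. Here $\tilde\tau\ne\sigma$, because $j$ occurs in the first list of $\tilde\tau$ but not in $\pi^-$. In the last two cases, therefore,
\[
\ip\nu{\tilde b}\le\tfrac12+(\theta+\tfrac1{25})\norm{\tilde b}<1 .
\]

\emph{Step 4: the orbit.} Let $i_0,\dots,i_n$ be a word in which neighbouring letters differ. Cut it from the left into maximal segments with at most $L$ distinct letters. Let $\pi^l$ list the letters of segment $l$ in order of first appearance. Only the last list can be too short, and we complete it arbitrarily. We also add an arbitrary list before the first and after the last. The first letter of segment $l+1$ is not an entry of $\pi^l$.

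To a position $k$ in segment $l$ assign the disc $\mathcal D_k:=\mathcal D(\omega,r)$, where
\[
\omega=(l\bmod3,\ \pi^{l-1},\pi^l,\pi^{l+1})
\]
and $r$ counts the distinct letters of the segment up to and including position $k$. Then $\mathcal D_k\subset B_{i_k}$. For $k\ge1$, the pair $(\mathcal D_k,\mathcal D_{k-1})$ is in situation (A), (B) or (C) with $j=i_k$.

Start from any $b_n\in\mathcal D_n$ and $t_n=1$, and apply \eqref{back} repeatedly. This produces $b_k\in\mathcal D_k$ and $t_k>0$ with
\[
t_{k-1}b_{k-1}=t_k(b_k+\eta\nu_k),\qquad t_{k-1}\le(1+2\eta)t_k .
\]
By Lemma \ref{proj}, the points $z_k:=t_k(b_k,\varepsilon e_{i_k})$ satisfy $P_{K_{i_k}}z_{k-1}=z_k$. Also $P_{K_{i_0}}z_0=z_0$. Since $1\le\norm{b_k}^2\le1+\eta$, the point $x=z_0$ satisfies
\[
\norm{S_kx}\ge(1+2\eta)^{-k}\norm x\ge e^{-2k/m}\norm x\qquad(0\le k\le n+1).
\]
An immediate repetition of an index does not move the iterate, so such a point exists for every finite word. By homogeneity we may take $\norm x=1$. Compactness of the sphere then gives one point that works for the whole infinite order. The dimension is $O(m^2\log^2m)$, so $m$ can be taken of order $\sqrt d/\log d$.
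\end{proof}

For a family with $C=\{0\}$, the best exponent attainable by an order fixed in advance is
\[
\lambda^*:=\sup_{(i_k)}\ \inf_{x\in\R^d}\ \liminf_{k\to\infty}\Big(-\frac1k\log\norm{S_kx}\Big).
\]
Theorems \ref{upper}, \ref{averaged} and \ref{cones} combine as follows.

\begin{cor}[cost of fixing the order]
Fix $\alpha\in[\frac23,1)$ and $\kappa\ge4\kappa_0^2$. As $d\to\infty$, the infimum of $\lambda^*$ over all families on $\R^d$ that satisfy the standing assumptions with $C=\{0\}$ has exact order $d^{-1/2}$. Over families of projectors it lies between constant multiples of $d^{-1/2}$ and $d^{-1/2}\log d$. With an independent starting point, the RFI has almost sure exponent at least $\gamma/(2\kappa)$ on all these families, by \eqref{mean}.
\end{cor}

\begin{rem}[limits of the results]
It is essential that the order does not see the iterates. For a finite family, choosing an index with the largest residual gives the bound \eqref{mean} deterministically. We have not determined the optimal dependence on $\kappa$, nor whether the factor $\log d$ in Theorem \ref{cones} can be removed. When $C$ is not a point and Theorem \ref{finite} does not apply, our only upper bound is Proposition \ref{net}.
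\end{rem}

\appendix
\section{Appendix}

\begin{thm}[Sudakov minoration, see Section 7.4 in \cite{Ver}]\label{sudakov}
There is an absolute $M_0$ such that every nonempty bounded set $F\subset\R^d$ contains a $\delta$-net of itself with at most $\exp(M_0w(F)^2/\delta^2)$ points, for every $\delta>0$.
\end{thm}

\begin{thm}[restricted isometries]\label{rip}
For $k\ge2$ and a finite set $\Sigma$ with $|\Sigma|\ge2$, there are unit vectors $(v_\sigma)_{\sigma\in\Sigma}$ in dimension $O(k\log|\Sigma|)$ such that $|\ip{v_\sigma}{v_\tau}|\le\frac12$ for $\sigma\ne\tau$ and
\begin{equation}\label{ripl1}
\tfrac12\norm a-\frac{2\norm a_1}{\sqrt k}\le\Big\lVert\sum_\sigma a_\sigma v_\sigma\Big\rVert\le2\norm a+\frac{2\norm a_1}{\sqrt k}\qquad\forall a\in\R^\Sigma .
\end{equation}
We call $k$ the sparsity.
\end{thm}
\begin{proof}
By \cite[Theorem 5.2]{BDDW}, some normalized sign matrix $V$ with $O(k\log|\Sigma|)$ rows satisfies $\frac12\norm a^2\le\norm{Va}^2\le\frac32\norm a^2$ whenever $a$ has at most $k$ nonzero entries. (If this exceeds $|\Sigma|$ rows, take $V=\id$.) Its columns are unit vectors, and $a=e_\sigma\pm e_\tau$ gives the bound on inner products. For general $a$ we use the standard sorting argument. Split $a$ into pieces $a_0,a_1,\dots$ of $k$ entries each, in decreasing order of modulus. Then $\sum_{l\ge1}\norm{a_l}\le\norm a_1/\sqrt k$, and \eqref{ripl1} follows from the triangle inequality.
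\end{proof}

\begin{lemma}[tangent cones, see \cite{Zar}]\label{tangent}
Let $F\subset\R^d$ be closed and convex, let $\bar x\in F$, and let $K:=\cl\bigcup_{t>0}(F-\bar x)/t$ be the tangent cone. Then $(P_F(\bar x+tu)-\bar x)/t\to P_Ku$ as $t\downarrow0$, uniformly for $u$ in bounded sets.
\end{lemma}

\begin{thebibliography}{99}
\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp, ``Living on the edge: phase transitions in convex programs with random data,'' \emph{Inf. Inference}, vol.~3, pp.~224--294, 2014.

\bibitem{BDDW} R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin, ``A simple proof of the restricted isometry property for random matrices,'' \emph{Constr. Approx.}, vol.~28, pp.~253--263, 2008.

\bibitem{BF} D.~Butnariu and S.~D. Fl\r{a}m, ``Strong convergence of expected-projection methods in Hilbert spaces,'' \emph{Numer. Funct. Anal. Optim.}, vol.~16, pp.~601--636, 1995.

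\bibitem{Feldman} V.~Feldman, ``Generalization of ERM in stochastic convex optimization: the dimension strikes back,'' in \emph{Advances in Neural Information Processing Systems 29}, 2016. arXiv:1608.04414.

\bibitem{HLS} N.~Hermer, D.~R. Luke, and A.~Sturm, ``Random function iterations for consistent stochastic feasibility,'' arXiv:1808.05426. Numbering follows the version of September 2018.

\bibitem{LL} D.~Leventhal and A.~S. Lewis, ``Randomized methods for linear constraints: convergence rates and conditioning,'' \emph{Math. Oper. Res.}, vol.~35, pp.~641--654, 2010.

\bibitem{Nedic} A.~Nedi\'c, ``Random algorithms for convex minimization problems,'' \emph{Math. Program.}, vol.~129, pp.~225--253, 2011.

\bibitem{OZ} P.~Oswald and W.~Zhou, ``Random reordering in SOR-type methods,'' arXiv:1510.04727, 2015.

\bibitem{PZ} R.~Pathak and N.~Zhivotovskiy, ``Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes,'' arXiv:2603.02714, 2026.

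\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets, \emph{Variational Analysis}. Berlin: Springer, 1998.

\bibitem{SSSS} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan, ``Stochastic convex optimization,'' in \emph{Proceedings of COLT}, 2009.

\bibitem{SV} T.~Strohmer and R.~Vershynin, ``A randomized Kaczmarz algorithm with exponential convergence,'' \emph{J. Fourier Anal. Appl.}, vol.~15, pp.~262--278, 2009.

\bibitem{SY} R.~Sun and Y.~Ye, ``Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version,'' arXiv:1604.07130, 2016.

\bibitem{Ver} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{Zar} E.~H. Zarantonello, ``Projections on convex sets in Hilbert space and spectral theory,'' in \emph{Contributions to Nonlinear Functional Analysis}, pp.~237--424, Academic Press, 1971.
\end{thebibliography}

\end{document}
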